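\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\IC}{\mathrm{IC}}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\ic}{\mathbin{\square}}

\begin{document}

\title{The optimal constant in the infimum convolution inequality\\ for product log-concave measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We prove that every product of log-concave probability measures on the line, symmetric or not, satisfies the infimum convolution inequality with constant $2$, the cost being the Cram\'er transform of the symmetrized measure. The one-sided exponential distribution shows that $2$ is optimal for this class. The previous constant, due to Ma{\l}ogrosz, was $9.619\ldots$ and required symmetry. We also show that the optimal constant for the symmetric exponential distribution is $\sqrt2$, and we obtain Talagrand's two level concentration inequality with constants $2$ and $4\sqrt2$.
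\end{abstract}

\textbf{Keywords} infimum convolution inequality, property $(\tau)$, log-concave measures, logistic distribution, sharp constants

\section{Introduction}

Maurey's property $(\tau)$ \cite{Mau} is an inequality for a probability measure $\mu$ and a cost function $W$ which passes to products and yields concentration of measure. Testing it on linear functions shows that a convex cost cannot exceed $\Lambda^*_{\ov\mu}$, the Cram\'er transform of the symmetrization of $\mu$. One says that $\mu$ satisfies $\IC(\beta)$ when the dilated cost $\Lambda^*_{\ov\mu}(\cdot/\beta)$ is admissible. Inequalities of this kind go back to Lata{\l}a and Wojtaszczyk \cite{LW}, who conjectured that all symmetric log-concave measures satisfy them with a universal constant. They confirmed this for product measures, with constant $48$, and noted that some constant can also be derived from the work of Gozlan \cite{Goz}. Ma{\l}ogrosz \cite{Mal}, whose normalization we follow, lowered the constant for symmetric log-concave products to $9.619\ldots$, and we know of no later improvement. He also proved that the one-sided and the symmetric exponential distributions satisfy $\IC(2)$ and fail $\IC(1)$. The weaker inequality in which only convex test functions are allowed is studied in \cite{SST}.

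Our main result is that every product of log-concave measures on the line satisfies $\IC(2)$, with no symmetry assumption, and that this constant is optimal (Theorem~\ref{t:main}). Before proving it we find the exact constants of the two exponential distributions: $2$ in the one-sided case and $\sqrt2$ in the symmetric case (Theorem~\ref{t:exp}). The best constant for the subclass of symmetric log-concave products therefore lies in $[\sqrt2,2]$; we do not determine it. At the end we lower the constants in Talagrand's two level concentration inequality from the values $C_1=4$, $C_2=8$ of \cite{Mal} to $C_1=2$, $C_2=4\sqrt2$ (Theorem~\ref{t:tal}).

As in \cite{LW,Mal}, we transport property $(\tau)$ from one reference measure by the increasing rearrangement. Those papers use the symmetric exponential distribution, and we use the logistic one. The logistic distribution admits a cost $9/4$ times the one Maurey found for the symmetric exponential distribution (Proposition~\ref{p:logistic}). After transport to any log-concave $\mu$, this cost dominates $\Lambda^*_{\ov\mu}(\cdot/2)$ (Proposition~\ref{p:two}).

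\subsection{Notation}

All measures are Borel probability measures.
\begin{itemize}
\item $T_\#\mu$ is the image of $\mu$ under a map $T$, and $\mu^n$ is the $n$-fold product of $\mu$.
\item $\ov\mu$ is the law of $X-X'$, where $X,X'$ are independent with law $\mu$.
\item $\nu_+$ has density $e^{-x}$ on $[0,\infty)$, and $\nu=\ov{\nu_+}$ has density $\frac12e^{-|x|}$.
\item $\lambda$ is the logistic distribution. It has distribution function $F_\lambda(x)=1/(1+e^{-x})$ and density $F_\lambda(x)(1-F_\lambda(x))=1/(4\cosh^2(x/2))$.
\item $B_p^n$ is the closed unit ball of $\ell_p^n$, and $B_W(t)=\{x:W(x)\le t\}$.
\item Subscripts, as in $U_x$, denote partial derivatives.
\end{itemize}

\section{Preliminaries}

\subsection{Infimum convolution and property $(\tau)$}

For a Borel function $W\colon\R^n\to[0,\infty]$ and a bounded Borel function $f$ put
\[
(f\ic W)(x)=\inf_{y}\{f(y)+W(x-y)\}.
\]
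The strict sublevel sets of $f\ic W$ are analytic, so this function is universally measurable.

\begin{defi}[Property $(\tau)$]
The pair $(\mu,W)$ has property $(\tau)$ if
\[
\int e^{f\ic W}\,d\mu\int e^{-f}\,d\mu\le1\qquad\text{for all bounded Borel }f.
\]
\end{defi}

We need three consequences of the definition; see \cite{Mau} and \cite[Propositions 2.2--2.4]{LW}.

\begin{prop}\label{p:tau}
Suppose that $(\mu,W)$ and $(\mu_i,W_i)$, $1\le i\le k$, have property $(\tau)$.
\begin{enumerate}
\item The measure $\mu_1\otimes\dots\otimes\mu_k$ has property $(\tau)$ with the cost $\sum_iW_i(x_i)$.
\item If $V\ge0$ and $V(T(x)-T(y))\le W(x-y)$ for all $x,y$, then $(T_\#\mu,V)$ has property $(\tau)$.
\item If $A$ is Borel and $\mu(A)=\nu(-\infty,x]$, then $\mu(A+B_W(2t))\ge\nu(-\infty,x+t]$ for all $t>0$.
\end{enumerate}
\end{prop}

\subsection{Cram\'er transform and IC}

The Cram\'er transform of a measure $\mu$ on $\R^n$ is
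\[
\Lambda^*_\mu(x)=\sup_{t\in\R^n}\{\langle t,x\rangle-\Lambda_\mu(t)\},\qquad\text{where }\Lambda_\mu(t)=\ln\int e^{\langle t,y\rangle}d\mu(y).
\]
The function $\Lambda^*_{\ov\mu}$ is even and convex, and vanishes at $0$. For symmetric $\mu$ it equals $2\Lambda^*_\mu(\cdot/2)$.

\begin{defi}[Infimum convolution inequality]
A measure $\mu$ satisfies $\IC(\beta)$, $\beta>0$, if $(\mu,\Lambda^*_{\ov\mu}(\cdot/\beta))$ has property $(\tau)$.
\end{defi}

Clearly $\IC(\beta)$ implies $\IC(\beta')$ for $\beta'\ge\beta$. The following stability properties are proved in \cite[Section 2.3]{Mal}.

\begin{prop}\label{p:ic}
The class of measures satisfying $\IC(\beta)$ is closed under finite products and affine images.
\end{prop}

\subsection{Log-concave measures on the line}

By Borell's theorem \cite{Bor}, a log-concave measure $\mu$ on $\R$ is either a point mass or has a log-concave density $g$. In the second case we call $\mu$ nondegenerate, and we write $F$ for its distribution function and
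\[
Q=F^{-1},\qquad I=g\circ Q\qquad\text{on }(0,1).
\]
Then $I$ is positive and continuous, and $Q'=1/I$. The three facts below are classical; see \cite{Bob96}, \cite{Pre} and \cite[Section V.9]{Fel} respectively.

\begin{prop}\label{p:lc}
Let $\mu$ be a nondegenerate log-concave measure on $\R$, and let $Z$ have law $\ov\mu$.
\begin{enumerate}
\item The function $I$ is concave.
\item $Z$ has an even log-concave density, and $s\mapsto\Pp(|Z|>s)$ is log-concave on $[0,\infty)$.
\item (Khinchine) Being symmetric and unimodal, $Z$ has the law of $RV$, where $R\ge0$ and $V$ are independent and $V$ is uniform on $[-1,1]$.
\end{enumerate}
\end{prop}

\section{Results}

\subsection{IC for exponential distributions}

\begin{theo}\label{t:exp}
\
\begin{enumerate}
\item The measure $\nu_+$ satisfies $\IC(\beta)$ if and only if $\beta\ge2$.
\item The measure $\nu$ satisfies $\IC(\beta)$ if and only if $\beta\ge\sqrt2$.
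\end{enumerate}
\end{theo}

Sufficiency in the first part is due to Ma{\l}ogrosz \cite{Mal}. For the rest we use three lemmas. The first one isolates the transport proof of the one-dimensional Pr\'ekopa--Leindler inequality, which Maurey \cite{Mau} adapted to $\nu_+$.

\begin{lem}\label{l:cal}
Let $\mu$ have a positive continuous density $g$ on $\R$, and let $W\colon\R\to[0,\infty)$ be continuous. Suppose that $U\colon\R^2\to[0,1]$ is continuous, and that on $\{xy\neq0\}$ it is $C^1$ and satisfies
\begin{equation}\label{e:cal}
U_x+U_y>0,\qquad 4U_xU_y\ge g(x)g(y)e^{W(x-y)}.
\end{equation}
Then $(\mu,W)$ has property $(\tau)$.
\end{lem}

\begin{proof}
Let $f$ be bounded; then so is $f\ic W$. Put $a=\int e^{f\ic W}d\mu$ and $b=\int e^{-f}d\mu$. For $0<t<1$ define $x(t),y(t)$ by
\[
\int_{-\infty}^{x(t)}e^{f\ic W}d\mu=ta,\qquad\int_{-\infty}^{y(t)}e^{-f}d\mu=tb.
\]
Both functions are strictly increasing and locally bi-Lipschitz. For almost every $t$,
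\[
g(x)g(y)\,x'y'=ab\,e^{f(y)-(f\ic W)(x)}\ge ab\,e^{-W(x-y)}.
\]
The curve $(x(t),y(t))$ meets $\{xy=0\}$ at most twice. Thus $U(x(t),y(t))$ is continuous, and locally Lipschitz outside at most two points. By \eqref{e:cal} both $U_x$ and $U_y$ are positive, so almost everywhere
\[
\frac{d}{dt}U(x(t),y(t))=U_xx'+U_yy'\ge\sqrt{4U_xU_y\,x'y'}\ge\sqrt{ab}.
\]
Since $0\le U\le1$, integration over $(0,1)$ gives $ab\le1$.
\end{proof}

We apply Lemma~\ref{l:cal} in the coordinates $z=(x+y)/2$, $h=(x-y)/2$, in which \eqref{e:cal} reads
\begin{equation}\label{e:cal2}
U_z>0,\qquad U_z^2-U_h^2\ge g(z+h)g(z-h)e^{W(2h)}.
\end{equation}

Write $s=\sqrt{1+h^2}$ and $\varphi=\Lambda^*_\nu$. From $\Lambda_\nu(t)=-\ln(1-t^2)$, $|t|<1$, one gets
\[
\varphi(h)=s-1-\ln\frac{s+1}2,\qquad\varphi'(h)=\frac h{s+1}.
\]
Define the even function
\begin{equation}\label{e:c}
c(h)=2\varphi(h)+\ln\big(1-\varphi'(h)^2\big)=2(s-1)-3\ln\frac{s+1}2.
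\end{equation}
We have $c(0)=0$. Since $(2s-1)(s+3)-2s(s+1)=3(s-1)\ge0$, we also have
\begin{equation}\label{e:cprime}
c'(h)=\frac{h(2s-1)}{s(s+1)}\ge\frac{2h}{s+3}\qquad(h\ge0).
\end{equation}

\begin{lem}\label{l:laplace}
The pair $(\nu,c(\cdot/2))$ has property $(\tau)$.
\end{lem}

\begin{proof}
For $h>0$ let
\[
k(h)=\tfrac12e^{\varphi(h)-h},\qquad K(h)=\frac{\frac12-k(h)}{h}.
\]
Integrating $\varphi'(h)\le h/(1+h)$ gives $k(h)\le1/(2(1+h))$, which means that $K\ge k$. Set
\[
U=\begin{cases}
1-\frac12e^{\varphi(h)-z},& z\ge|h|,\\[2pt]
\frac12+zK(|h|),&|z|<|h|,\\[2pt]
\frac12e^{\varphi(h)+z},& z\le-|h|.
\end{cases}
\]
(In the two outer regions this comes from Maurey's construction, with the choice of $\varphi$ made in \cite{Mal}.) The function $U$ is continuous and takes values in $[0,1]$. Off the set $\{|z|=|h|\}=\{xy=0\}$ it is $C^1$, with $U_z>0$. The density $g$ of $\nu$ satisfies
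\[
g(z+h)g(z-h)=\tfrac14e^{-2\max(|z|,|h|)}.
\]
If $|z|>|h|$, then
\[
U_z^2-U_h^2=\tfrac14e^{2\varphi-2|z|}(1-\varphi'^2)=\tfrac14e^{-2|z|}e^{c(h)}.
\]
In the middle region we may assume $|z|<h$. Using $(hK)'=k(1-\varphi')>0$ and $K\ge k$, we get
\[
U_z^2-U_h^2\ge K^2-h^2K'^2=(hK)'\big(2K-(hK)'\big)\ge k^2(1-\varphi'^2)=\tfrac14e^{-2h}e^{c(h)}.
\]
Hence \eqref{e:cal2} holds, and Lemma~\ref{l:cal} applies.
\end{proof}

The lower bounds come from Maurey's observation \cite{Mau} that property $(\tau)$ implies a Poincar\'e inequality. We include the argument because the constant matters.

\begin{lem}\label{l:poincare}
Let $\mu$ be a measure on $\R$ with variance $\sigma^2>0$ and with $\Lambda_\mu$ finite near $0$. If $\mu$ satisfies $\IC(\beta)$, then for all smooth compactly supported $f$
\[
\operatorname{Var}_\mu f\le\beta^2\sigma^2\int f'^2\,d\mu.
\]
\end{lem}

\begin{proof}
Since $\Lambda_{\ov\mu}(t)=\sigma^2t^2+o(t^2)$, the convex function $W=\Lambda^*_{\ov\mu}(\cdot/\beta)$ satisfies $W(y)=y^2/(4\beta^2\sigma^2)+o(y^2)$ as $y\to0$. As $f$ is Lipschitz, the infimum of $\varepsilon f(x-y)+W(y)$ may be restricted to $|y|=O(\varepsilon)$. Taylor's formula then gives, uniformly in $x$,
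\[
((\varepsilon f)\ic W)(x)=\varepsilon f(x)-\varepsilon^2\beta^2\sigma^2f'(x)^2+o(\varepsilon^2).
\]
Therefore
\[
1\ge\int e^{(\varepsilon f)\ic W}d\mu\int e^{-\varepsilon f}d\mu
=1+\varepsilon^2\Big(\operatorname{Var}_\mu f-\beta^2\sigma^2\int f'^2d\mu\Big)+o(\varepsilon^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:exp}]
Suppose that $\mu\in\{\nu_+,\nu\}$ satisfies $\IC(\beta)$. By a smooth cut-off, Lemma~\ref{l:poincare} extends to $f(x)=e^{ax}$ with $0<a<1/2$. Thus
\[
\beta^2\sigma^2\ge\frac1{a^2}\Big(1-e^{2\Lambda_\mu(a)-\Lambda_\mu(2a)}\Big).
\]
As $a\uparrow1/2$, the value $\Lambda_\mu(a)$ stays bounded while $\Lambda_\mu(2a)\to\infty$. Hence $\beta\sigma\ge2$. We have $\sigma=1$ for $\nu_+$ and $\sigma=\sqrt2$ for $\nu$, so both conditions on $\beta$ are necessary.

It remains to show that $\nu$ satisfies $\IC(\sqrt2)$. Since $\Lambda^*_{\ov\nu}(2h/\sqrt2)=2\varphi(h/\sqrt2)$, by Lemma~\ref{l:laplace} it suffices to check that $2\varphi(h/\sqrt2)\le c(h)$ for $h\ge0$. Both sides vanish at $0$, and by \eqref{e:cprime}
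\[
\frac{d}{dh}\,2\varphi\Big(\frac h{\sqrt2}\Big)=\frac h{1+\sqrt{(1+s^2)/2}}\le\frac h{1+(1+s)/2}=\frac{2h}{s+3}\le c'(h).\qedhere
\]
\end{proof}

\subsection{IC for log-concave distributions}

We now come to the main result.

\begin{theo}\label{t:main}
Let $\mu_1,\dots,\mu_n$ be log-concave probability measures on $\R$. Then $\mu_1\otimes\dots\otimes\mu_n$ and all its affine images satisfy $\IC(2)$. The constant $2$ cannot be lowered, even for $n=1$.
\end{theo}

The proof rests on two propositions. Both involve the function
\[
\omega(h)=\max_{|t|\le1}\,(th-t^2)=\begin{cases}h^2/4,&|h|\le2,\\ |h|-1,&|h|>2.\end{cases}
\]

\begin{prop}\label{p:logistic}
The pair $(\lambda,\omega(\cdot/2))$ has property $(\tau)$.
\end{prop}

\begin{proof}
Consider the even $C^1$ function
\[
\psi(h)=\begin{cases}1+h^2/4,&|h|\le2,\\ 2e^{|h|/2-1},&|h|>2,\end{cases}
\]
and put $E=\psi^2-\psi'^2$ and $P=\cosh^2(h/2)$. We first show that
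\begin{equation}\label{e:psi}
E\ge e^{\omega},\qquad P^2/\psi\ge e^{\omega}.
\end{equation}
Let $r=h/2\ge0$. If $r\le1$, then $E=1+r^2+r^4\ge e^{r^2}$. If $r\ge1$, then $E=3e^{h-2}\ge e^{h-1}$. This proves the first inequality.

For the second we use $\tanh r\ge3r/(3+r^2)$, which follows from
\[
(3+r^2)\sinh r-3r\cosh r=\sum_{j\text{ odd}}(j-1)(j-3)\frac{r^j}{j!}\ge0.
\]
The function $\ln(P^2/\psi)-\omega$ vanishes at $0$. For $r\le1$ its derivative in $h$ is
\[
2\tanh r-\frac r{1+r^2}-r\ge\frac{r^3(1-r^2)}{(3+r^2)(1+r^2)}\ge0.
\]
For $r\ge1$ the derivative is $2\tanh r-3/2$, which is nonnegative because $\tanh1\ge3/4$. So \eqref{e:psi} holds.

Now let $S=\sinh(z/2)$ and
\[
U=\frac12+\frac{S}{2\sqrt{S^2+\psi(h)}}.
\]
This is a $C^1$ function with values in $(0,1)$, and
\[
U_z=\frac{\psi\sqrt{1+S^2}}{4(S^2+\psi)^{3/2}}>0,\qquad U_h=-\frac{S\psi'}{4(S^2+\psi)^{3/2}}.
\]
Since $\cosh\frac{z+h}2\cosh\frac{z-h}2=P+S^2$, the logistic density $g$ satisfies $g(z+h)g(z-h)=1/(16(P+S^2)^2)$. H\"older's inequality for three factors and \eqref{e:psi} give
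\[
\frac{U_z^2-U_h^2}{g(z+h)g(z-h)}=\frac{(\psi^2+ES^2)(P+S^2)^2}{(\psi+S^2)^3}
\ge\left(\frac{\psi\,(P^2/\psi)^{1/3}+S^2E^{1/3}}{\psi+S^2}\right)^3\ge e^{\omega(h)}.
\]
This is \eqref{e:cal2}, and Lemma~\ref{l:cal} completes the proof.
\end{proof}

\begin{prop}\label{p:two}
Let $\mu$ be a nondegenerate log-concave measure on $\R$, and let $T=Q\circ F_\lambda$ be the increasing map with $T_\#\lambda=\mu$. Then for all $x,y\in\R$
\begin{equation}\label{e:two}
\Lambda^*_{\ov\mu}\Big(\frac{T(x)-T(y)}2\Big)\le\omega\Big(\frac{x-y}2\Big).
\end{equation}
\end{prop}

We precede the proof with three lemmas. In all of them $\mu$ and $T$ are as in Proposition~\ref{p:two}, and $Z=X-X'$ with $X,X'$ independent of law $\mu$. The first lemma will handle distant points $x,y$. It uses a fact familiar in statistics: a monotone likelihood ratio makes the ROC curve concave.

\begin{lem}\label{l:tail}
If $x>y$, then $\Pp\big(|Z|>T(x)-T(y)\big)\ge e^{-(x-y)}$.
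\end{lem}

\begin{proof}
Put $u=F_\lambda(y)$, $v=F_\lambda(x)$, $\Delta=Q(v)-Q(u)$ and
\[
\rho(s)=F(Q(s)+\Delta),\qquad0<s<1.
\]
The function $\rho$ is locally Lipschitz. Its derivative $g(Q(s)+\Delta)/g(Q(s))$ is nonincreasing by log-concavity of $g$, so $\rho$ is concave. As $\rho(u)=v$, there is $k$ such that $\rho(s)\le v+k(s-u)$ on $(0,1)$. Using $\rho(s)\ge s$ and letting $s\to1$ and $s\to0$, we find
\[
\frac{1-v}{1-u}\le k\le\frac vu.
\]
In particular the affine function $1-v-k(s-u)$ vanishes at a point $u+(1-v)/k\le1$. The region under the graph of $1-\rho$ contains the triangle under this affine function, so
\[
\Pp(|Z|>\Delta)=2\int_0^1(1-\rho(s))\,ds\ge(1-v+ku)\Big(u+\frac{1-v}k\Big)\ge\frac{1-v}{1-u}\cdot\frac uv=e^{-(x-y)}.\qedhere
\]
\end{proof}

The next two lemmas bound $\Lambda_{\ov\mu}$ from below in terms of a single value of $T'$.

\begin{lem}\label{l:moments}
If $T'(x_0)=1$ for some $x_0$, then $\E Z^2\ge2$ and $\E Z^4\ge84/5$.
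\end{lem}

\begin{proof}
With $u_0=F_\lambda(x_0)$, the assumption says that $I(u_0)=u_0(1-u_0)$. Let $\ell\ge I$ be a supporting line of the concave function $I$ at $u_0$. It is positive on $(0,1)$, so $\ell(u)=p^2(1-u)+q^2u$ with $p,q\ge0$. By the Cauchy--Schwarz inequality,
\[
(p+q)^2\le\frac{p^2}{u_0}+\frac{q^2}{1-u_0}=\frac{\ell(u_0)}{u_0(1-u_0)}=1.
\]
Increase $p$ until $p+q=1$; this preserves $\ell\ge I$. If $\xi,\xi'$ are independent and uniform on $(0,1)$, then $|Z|$ has the law of
\[
\Big|\int_{\xi'}^{\xi}\frac{du}{I(u)}\Big|\ \ge\ \Big|\int_{\xi'}^{\xi}\frac{du}{\ell(u)}\Big|.
\]
It is therefore enough to prove the two moment bounds when $I=\ell$. After a reflection we may assume $p\ge q$.

\textbf{Case 1.} ($q=0$ or $p=q$)\\
Up to translation, $\mu$ is $\nu_+$ or the uniform distribution on $[0,4]$. The pair $(\E Z^2,\E Z^4)$ equals $(2,24)$ or $(8/3,256/15)$ respectively, and the bounds hold.

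\textbf{Case 2.} ($p>q>0$)\\
Put $w=\ln(p/q)$ and $\kappa=p-q=\tanh(w/2)$, so that $\ell(u)=p^2-\kappa u$. Up to translation, $\kappa X$ has density proportional to $e^{-x}$ on $[0,2w]$. Hence for $|t|<1$
\[
\E e^{t\kappa Z}=\frac{\sinh((1-t)w)\sinh((1+t)w)}{(1-t^2)\sinh^2w}=\frac1{1-t^2}\Big(1-\frac{\sinh^2(tw)}{\sinh^2w}\Big).
\]
Comparing the coefficients of $t^2$ and $t^4$ gives
\[
\frac{\kappa^2\,\E Z^2}2=1-\frac{w^2}{\sinh^2w},\qquad\frac{\kappa^4\,\E Z^4}{24}=1-\frac{w^2+w^4/3}{\sinh^2w}.
\]
From $w\le2\sinh(w/2)$ we get $w^2/\sinh^2w\le1/\cosh^2(w/2)=1-\kappa^2$. Thus $\E Z^2\ge2$.

Since $\kappa^4\sinh^2w=(\cosh w-1)^3/(\cosh w+1)$, the bound $\E Z^4/24\ge7/10$ is equivalent to $D(w)\ge0$, where
\begin{align*}
D(w)&=40(\cosh w+1)\big(\sinh^2w-w^2-w^4/3\big)-28(\cosh w-1)^3\\
&=3\cosh3w+62\cosh2w-115\cosh w+50-40\big(w^2+w^4/3\big)(1+\cosh w).
\end{align*}
The function $D$ is even and entire, and $D(0)=D''(0)=D^{(4)}(0)=0$. For even $j\ge6$ we have $D^{(j)}(0)=a_j-b_j$, where
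\[
a_j=3^{j+1}+62\cdot2^j,\qquad b_j=115+40j(j-1)+\tfrac{40}3j(j-1)(j-2)(j-3).
\]
Here $a_6=6155>6115=b_6$ and $a_8=35555>24755=b_8$. For $j\ge8$ we have $a_{j+2}\ge4a_j$ and $b_{j+2}\le3b_j$. So all Taylor coefficients of $D$ are nonnegative, and $D\ge0$.
\end{proof}

\begin{lem}\label{l:transform}
If $T'(x_0)=1$ for some $x_0$, then $\Lambda_{\ov\mu}(t)\ge t^2$ for $0\le t\le1$, and $\Lambda_{\ov\mu}(t)\ge2t-1$ for $t\ge1$.
\end{lem}

\begin{proof}
Represent $Z$ as $RV$, as in Proposition~\ref{p:lc}. By Lemma~\ref{l:moments}, $\E R^4=5\,\E Z^4\ge3^4$. Jensen's inequality then gives $\E Z^{2j}=\E R^{2j}/(2j+1)\ge3^{2j}/(2j+1)$ for $j\ge2$. Together with $\E Z^2\ge2$ this yields, for $t>0$,
\[
\E e^{tZ}\ge m(t):=1+t^2+\sum_{j\ge2}\frac{(3t)^{2j}}{(2j+1)!}=\frac{\sinh3t}{3t}-\frac{t^2}2.
\]
For $t\le1$ we use $179/560>e-5/2=\sum_{j\ge3}1/j!$ to get
\[
m(t)\ge1+t^2+\frac{27}{40}t^4+\frac{81}{560}t^6\ge1+t^2+\frac{t^4}2+\frac{179}{560}t^6\ge e^{t^2}.
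\]
For $t\ge1$ we have
\[
m'(t)=\frac{\sinh3t}{3t}\Big(3\coth3t-\frac1t\Big)-t\ge2\,\frac{\sinh3t}{3t}-t^2=2m(t).
\]
Hence $m(t)\ge m(1)e^{2(t-1)}\ge e^{2t-1}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:two}]
We may assume that $h=(x-y)/2>0$. The left side of \eqref{e:two} does not change when $\mu$ is dilated, so we may also assume that $T(x)-T(y)=x-y=2h$. By the mean value theorem $T'=1$ at some point, so Lemma~\ref{l:transform} applies. Since $\Lambda_{\ov\mu}$ is even, we have to prove that
\[
th-\Lambda_{\ov\mu}(t)\le\omega(h)\qquad\text{for all }t\ge0.
\]

\textbf{Case 1.} ($t\le1$)\\
By Lemma~\ref{l:transform}, $th-\Lambda_{\ov\mu}(t)\le th-t^2\le\omega(h)$.

\textbf{Case 2.} ($t\ge1$, $h\le2$)\\
By Lemma~\ref{l:transform}, $th-\Lambda_{\ov\mu}(t)\le t(h-2)+1\le h-1\le\omega(h)$.

\textbf{Case 3.} ($t\ge1$, $h>2$)\\
Lemma~\ref{l:tail} gives $\Pp(|Z|>2h)\ge e^{-2h}$. The tail function of $|Z|$ is log-concave and equals $1$ at $0$, so $\Pp(|Z|>s)\ge e^{-s}$ for $0\le s\le2h$. Thus $|Z|$ stochastically dominates $\min(\eta,2h)$, where $\eta$ has law $\nu_+$. Consequently
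\[
\E e^{tZ}\ge N(t):=\E\cosh\big(t\min(\eta,2h)\big)=1+\int_0^{2h}t\sinh(ts)\,e^{-s}\,ds.
\]
We have $N(1)=h+\frac34+\frac14e^{-4h}$, so $e<\frac{11}4\le N(1)\le h+1$. Moreover
\[
N'(1)=\int_0^{2h}(\sinh s+s\cosh s)\,e^{-s}\,ds\ge N(1)-1+h^2,
\]
and therefore
\[
N'(1)-hN(1)\ge(h-1)\big(h+1-N(1)\big)\ge0.
\]
The function $\ln N$ is convex, because $N$ is the Laplace transform of a symmetric random variable. Using its tangent at $1$, we obtain
\[
\Lambda_{\ov\mu}(t)\ge\ln N(1)+(t-1)\frac{N'(1)}{N(1)}\ge1+(t-1)h.
\]
This says that $th-\Lambda_{\ov\mu}(t)\le h-1=\omega(h)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
By Proposition~\ref{p:ic} it suffices to treat one log-concave measure $\mu$ on $\R$. If $\mu$ is a point mass, then $f\ic\Lambda^*_{\ov\mu}(\cdot/2)=f$ and property $(\tau)$ holds with equality. Otherwise $\mu=T_\#\lambda$. Propositions~\ref{p:logistic} and~\ref{p:two}, combined with part 2 of Proposition~\ref{p:tau}, show that $(\mu,\Lambda^*_{\ov\mu}(\cdot/2))$ has property $(\tau)$. The constant is optimal by part 1 of Theorem~\ref{t:exp}.
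\end{proof}

\begin{rem}
In \cite{LW} the inequality is defined for symmetric $\mu$, with the cost $\Lambda^*_\mu(\cdot/\beta)$. For such $\mu$ we have $\Lambda^*_{\ov\mu}(x/2)=2\Lambda^*_\mu(x/4)\ge\Lambda^*_\mu(x/4)$. In that normalization, Theorem~\ref{t:main} replaces the constant $48$ of \cite[Corollary 2.19]{LW} by $4$.
\end{rem}

\subsection{Two level concentration for the exponential distribution}

The inequality below is due to Talagrand \cite{Tal91}. It was proved with $(C_1,C_2)=(18,6\sqrt2)$ in \cite{LW} and with $(4,8)$ in \cite{Mal}. Our gain comes from the cost $c(x/2)$ of Lemma~\ref{l:laplace}, which is asymptotic to $x^2/16$ at zero and to $|x|$ at infinity. Talagrand's transport inequalities \cite{Tal96} (see also \cite{Aug}) provide one cost with this behaviour at zero, and different costs whose slopes at infinity approach $1$.

\begin{theo}\label{t:tal}
Let $C_1=2$ and $C_2=4\sqrt2$. If $A\subset\R^n$ is a Borel set with $\nu^n(A)=\nu(-\infty,x]$, then for all $t>0$
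\[
\nu^n\big(A+C_1tB_1^n+C_2\sqrt t\,B_2^n\big)\ge\nu(-\infty,x+t].
\]
\end{theo}

We need one more estimate for the function $c$ defined in \eqref{e:c}.

\begin{lem}\label{l:ball}
For every $y\in\R$ we have $|y|\le c(y/2)+4\sqrt{c(y/2)}$.
\end{lem}

\begin{proof}
With $h=|y|/2$, the claim is equivalent to $(\sqrt{4+2h}-2)^2\le c(h)$. Both sides vanish at $0$. Using $\sqrt{4+2h}\le2+h/2$, then $s=\sqrt{1+h^2}\le1+h$, and finally \eqref{e:cprime}, we get
\[
\frac d{dh}\big(\sqrt{4+2h}-2\big)^2=2-\frac4{\sqrt{4+2h}}\le\frac{2h}{h+4}\le\frac{2h}{s+3}\le c'(h).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:tal}]
Let $W(y)=\sum_{i=1}^nc(y_i/2)$. Lemma~\ref{l:laplace} and Proposition~\ref{p:tau} give
\[
\nu^n(A+B_W(2t))\ge\nu(-\infty,x+t].
\]
Let $y\in B_W(2t)$. By Lemma~\ref{l:ball} we can write $y_i=a_i+b_i$ with $|a_i|\le c(y_i/2)$ and $b_i^2\le16\,c(y_i/2)$. Then $\sum_i|a_i|\le2t$ and $\sum_ib_i^2\le32t$. Hence $B_W(2t)\subset2tB_1^n+4\sqrt{2t}\,B_2^n$, and the theorem follows.
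\end{proof}

\end{document}
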